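\documentclass[runningheads]{llncs}
\usepackage{amssymb,amsmath}
\newcommand{\NF}{{\rm N}$^4$}
\newcommand{\If}{\leftarrow}
\newcommand{\HB}{{\cal B}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Exp}{\mathbb{E}}
\newcommand{\Done}{\hfill\rule{1.5mm}{1.5mm}}
\newcommand{\ProofOf}[1]{\bigskip\noindent\textit{Proof of Proposition \ref{#1}:}\par\medskip\noindent}
\newcommand{\Step}[1]{\par\medskip\noindent{\bf #1}}

\begin{document}
\pagestyle{headings}

\title{Bounds on the Completeness of Minimal N$^4$ Models of Normal Logic Programs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Completeness of Minimal N$^4$ Models}
\institute{}
\maketitle

\begin{abstract}
In Bry's logic N$^4$, every normal logic program has minimal Herbrand
models. The stable models are those that are complete on every atom,
that is, give it the truth value of its double negation. This paper
asks on how many atoms some minimal model must be complete. It
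considers irreflexive programs, in which no minimal set of negative
literals deriving an atom contains the negation of that atom.
Irreflexive programs with at most $k$ literals per body, all negative,
are constructed whose minimal models are complete on at most a
fraction $2^{-\lceil k/2\rceil}+\varepsilon$ of the atoms. Conversely,
if the minimal deriving sets of an irreflexive program with $n$ atoms
have at most $k$ elements, then a fraction $2^{-k^2-O(k\log k)}$ is
attained, whatever $n$ is. Without a bound on these sets,
$(2n)^{1/3}-2$ atoms can always be made complete, but in general no
more than $2\lceil\sqrt n\,\rceil-1$.
\end{abstract}

\section{Introduction}

This paper investigates how far the existence of minimal models in the
logic N$^4$ of Bry \cite{bry02} can be strengthened. In N$^4$, an atom
$a$ may be false while $\neg\neg a$ is true. An interpretation in
which this does not happen is called $a$-complete. Bry shows that
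every normal logic program has minimal N$^4$ Herbrand models, and that
its stable models \cite{gelfond88} are the minimal models that are
complete on all atoms. A program without stable models thus still has
minimal models, and one would like one of them to be complete on as
many atoms as possible.

Clauses such as $p \If \neg p$ can rule out completeness altogether.
The programs considered here are therefore \emph{irreflexive}: no
minimal set of negative literals from which an atom is derivable
contains the negation of that atom. Odd cycles through three or more
negations are allowed. The \emph{width} of a program is the largest
size of such a minimal set. If all clauses have the form
$a \If \neg b$ with $a\neq b$, then a known lemma on directed graphs
\cite{harutyunyan18,spiro24} yields a minimal model that is complete
on half of the atoms, and the fraction $1/2$ is optimal. A direct
generalization of the extremal example to width $k$ gives the fraction
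$1/(k+1)$.

The first result is that the guarantee is in fact exponentially small.
For every $\varepsilon>0$, there are irreflexive programs of width at
most $k$ whose minimal models are all complete on at most a fraction
$2^{-\lceil k/2\rceil}+\varepsilon$ of the atoms. The second result is
that the guarantee never vanishes. Every irreflexive program of width
at most $k$ has, for every finite set of ground atoms, a minimal model
that is complete on a fraction $2^{-k^2-O(k\log k)}$ of this set.

Without a bound on the width, the guarantee for irreflexive programs
with $n$ atoms is a power of $n$ in the sense that it lies between
$(2n)^{1/3}-2$ and $2\lceil\sqrt n\,\rceil-1$. Bounding the length of
the clauses does not restore a constant fraction: for infinitely many
$n$, two literals per body suffice to force at most $4n^{4/5}$
complete atoms. In each case, the exponents of the lower and upper
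bounds differ, and the exact ones are not determined here.

Section 2 recalls what is needed from \cite{bry02}. Section 3
describes the atoms on which a minimal model is complete. Section 4
treats programs of bounded width and Section 5 arbitrary programs.
Section 6 discusses open questions and earlier work. All proofs are
collected in the Appendix.

\section{Terminology and Notations}

A \emph{normal logic program} $\cal P$ is a finite set of clauses
\[ a \If b_1,\ldots,b_l,\neg c_1,\ldots,\neg c_m \qquad (l,m\ge 0) \]
in a first-order language. It is \emph{negative} if $l=0$ in all its
clauses. The set of ground atoms is noted $\HB$. For a propositional
program, $\HB$ is its finite set of atoms. If $X$ is a finite set of
atoms, then $\neg X$ stands for the list of their negations.

N$^4$ reads the clause above as the universal closure of
\[ a \vee \neg b_1\vee\cdots\vee\neg b_l\vee
   \neg\neg c_1\vee\cdots\vee\neg\neg c_m . \]
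An N$^4$ Herbrand interpretation is determined by the set $H$ of its
true atoms and the set $T$ of the atoms whose double negation is true.
The definitions of \cite{bry02} then take the following form.

\begin{definition}[Minimal \NF{} Herbrand Model]
An \emph{\NF{} Herbrand interpretation} is a pair $(H,T)$ with
$H\subseteq T\subseteq\HB$. It \emph{satisfies} a ground clause if
$a\in H$, or some $b_i\notin H$, or some $c_j\in T$. It is a
\emph{model} of $\cal P$ if it satisfies all ground instances of the
clauses of $\cal P$. A model $(H,T)$ is \emph{minimal} if no other
model $(H',T')$ has $H'\subseteq H$ and $T'\subseteq T$.
\end{definition}

\begin{definition}[Completeness on an Atom]
$(H,T)$ is \emph{complete on} a ground atom $a$ if $a\in H$ or
$a\notin T$.
\end{definition}

Below, ``minimal model'' always means minimal N$^4$ Herbrand model.
Minimality matters, since $(\HB,\HB)$ is a model of every program and
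is complete on all atoms.

\section{Complete Atoms of Minimal N$^4$ Herbrand Models}

\begin{definition}[Support]
For $F\subseteq\HB$, keep the ground instances of the clauses of
$\cal P$ whose negated atoms all belong to $F$, and delete their
negative literals. $D(F)$ is the least Herbrand model of the resulting
positive clauses. $F$ is \emph{conflict-free} if
$F\cap D(F)=\emptyset$, and \emph{conflicting} otherwise. A
\emph{support} of a ground atom $a$ is an inclusion-minimal set $S$
with $a\in D(S)$.
\end{definition}

The map $D$ is monotone, so subsets of conflict-free sets are
conflict-free. Since derivations are finite, supports are finite, and
$a\in D(F)$ iff $F$ contains a support of $a$.

\begin{proposition}\label{prop:range}
Let $\cal P$ be a normal logic program.
\begin{enumerate}
\item If $(H,T)$ is a minimal model and $F=\HB\setminus T$, then $F$
  is conflict-free and $H=D(F)$. Hence $(H,T)$ is complete exactly on
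  the atoms of $F\cup D(F)$.
\item If $F$ is conflict-free, then some minimal model is complete on
  all atoms of $F\cup D(F)$.
\end{enumerate}
\end{proposition}

\begin{example}
The program $\{p_i\If\neg p_i \mid 1\le i\le n\}$ has a single minimal
model. It is complete on no atom.
\end{example}

\begin{example}\label{ex:triangle}
The program $\{b\If\neg a~;~c\If\neg b~;~a\If\neg c\}$ has no stable
model. Its four minimal models are given in Figure \ref{fig:triangle}.
Three of them are complete on two atoms, and the last one on none.
Thus, only a well-chosen minimal model can be expected to be complete
on many atoms.
\end{example}

\begin{figure}
\begin{center}
\begin{tabular}{|c||c|c|c|c|c|c|}
\hline
$F$ & $a$ & $\neg\neg a$ & $b$ & $\neg\neg b$ & $c$ & $\neg\neg c$\\
\hline\hline
$\{a\}$ & {\bf false} & {\bf false} & {\bf true} & {\bf true} & {\bf false} & {\bf true}\\
\hline
$\{b\}$ & {\bf false} & {\bf true} & {\bf false} & {\bf false} & {\bf true} & {\bf true}\\
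\hline
$\{c\}$ & {\bf true} & {\bf true} & {\bf false} & {\bf true} & {\bf false} & {\bf false}\\
\hline
$\emptyset$ & {\bf false} & {\bf true} & {\bf false} & {\bf true} & {\bf false} & {\bf true}\\
\hline
\end{tabular}
\end{center}
\vspace{-1em}
\caption{The minimal models of Example \ref{ex:triangle}}\label{fig:triangle}
\end{figure}

\begin{definition}[Irreflexivity and Width]
A ground atom is \emph{irreflexive} if it belongs to none of its
supports. A program is \emph{irreflexive} if all ground atoms are. It
has \emph{width at most} $k$ if all supports have at most $k$
elements.
\end{definition}

In a negative program, every support of $a$ is the set of atoms in the
body of a ground clause with head $a$. Such a program has width at
most $k$ if its bodies have at most $k$ literals. It is irreflexive if
no ground instance of a clause has its head negated in its body.

\section{Programs of Bounded Width}

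\begin{definition}[Guaranteed Fraction]
For $k\ge1$, $\gamma_k$ is the largest real number such that every
irreflexive propositional program with $n$ atoms and width at most $k$
has a minimal model that is complete on at least $\gamma_k n$ atoms.
\end{definition}

\begin{proposition}\label{prop:exponential}
For every $k\ge1$ and $\varepsilon>0$, there is a negative
propositional program with at most $k$ literals per body, and with no
head negated in its own body, such that every minimal model is
complete on at most a fraction $2^{-\lceil k/2\rceil}+\varepsilon$ of
the atoms.
\end{proposition}

The construction halves the fraction at the cost of two more literals
per body. The atoms are divided into blocks, which are arranged in a
tournament. A conflict-free set $F$ can be large in at most one block,
and two atoms of $F$ suffice to witness that it is. Atoms can then be
derived only in the blocks beaten by this one, that is, in half of the
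blocks. In each of these, the witness activates a copy of the previous
program. The copy keeps $F$ too small there to derive much more than
the previous fraction.

The next proposition shows that no construction brings the fraction
down to zero. It applies to first-order programs, and its hypotheses
concern only the atoms that are counted.

\begin{proposition}\label{prop:positive}
Let $k\ge1$ and let $\cal P$ be a normal logic program. Let $V$ be a
finite set of irreflexive ground atoms whose supports all have at most
$k$ elements. There is a probability distribution on finitely many
minimal models of $\cal P$ such that, for each $a\in V$, the model
drawn is complete on $a$ with probability at least
\[ c_k=\frac{1}{4\cdot 2^{k^2}\,\bigl(k(k+1)\bigr)^k}. \]
In particular, for all non-negative weights on $V$, some minimal model
is complete on atoms that carry at least a fraction $c_k$ of the total
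weight.
\end{proposition}

A conflict-free set can be obtained by drawing a random set of atoms
and deleting those of its members that it derives. The difficulty is
that these deletions may destroy nearly all supports that the set
contained. The proof therefore deletes an atom in advance when part of
one of its supports is present and has many completions. The deletion
probabilities are chosen all at once, as a Brouwer fixed point. They
are large enough for the remaining supports to survive, and they are
positive only where the deleted atom has a chance of being derived.

Propositions \ref{prop:exponential} and \ref{prop:positive} together
give the following bounds.

\begin{corollary}
For all $k\ge1$, $~c_k\le\gamma_k\le 2^{-\lceil k/2\rceil}$, where
$c_k=2^{-k^2-O(k\log k)}$.
\end{corollary}

\section{Programs of Unbounded Width}

Irreflexivity alone still guarantees polynomially many complete atoms.

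\begin{proposition}\label{prop:cube}
Let $\cal P$ be a normal logic program and $V$ a set of $n$
irreflexive ground atoms. Some minimal model of $\cal P$ is complete
on at least $(2n)^{1/3}-2$ atoms of $V$.
\end{proposition}

The following programs show that the exponent $1/3$ cannot be raised
above $1/2$.

\begin{definition}[${\cal Q}_{n,r}$]
Let $1\le r\le n$. The program ${\cal Q}_{n,r}$ has the atoms
$1,\ldots,n$. For every set $X=\{a_0<\cdots<a_{r-1}\}$ of $r$ atoms,
it has the clause
\[ a_t\If\neg(X\setminus\{a_t\}), \qquad
   \mbox{where } t=(a_0+\cdots+a_{r-1}) \bmod r. \]
\end{definition}

\begin{proposition}\label{prop:examples}~
\begin{enumerate}
\item ${\cal Q}_{n,r}$ is irreflexive and has width at most $r-1$.
  Each of its minimal models is complete on at most
  $r-1+\lceil(n-r+1)/r\rceil$ atoms. For $r=\lceil\sqrt n\,\rceil$,
  this is at most $2\lceil\sqrt n\,\rceil-1$.
\item For every $r\ge2$, there is an irreflexive propositional program
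  with $n=r^5+2r^4$ atoms and at most two literals per body, each of
  whose minimal models is complete on at most $4n^{4/5}$ atoms.
\end{enumerate}
\end{proposition}

With $r=k+1$ and $n$ large, the first assertion gives
$\gamma_k\le1/(k+1)$. Proposition \ref{prop:exponential} is stronger
for all $k\ge5$. The second assertion shows that, in Proposition
\ref{prop:positive}, the bound on the supports cannot be replaced by a
bound on the length of the clauses.

\section{Perspectives and Related Work}

The order of $\log(1/\gamma_k)$ lies between $k$ and $k^2$ and remains
open. The proof of Proposition \ref{prop:positive} loses a factor of
about $2^k$ at each of up to $k$ steps, because it protects a support
against all its subsets separately. For unbounded width, the exponent
lies between $1/3$ and $1/2$. Also, the proof of Proposition
\ref{prop:positive} does not give an efficient algorithm for finding
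the model.

The closest earlier result concerns directed graphs. Every loopless
directed graph has an independent set which, together with its
out-neighbours, covers half of the vertices. This is Lemma 2.2 of
Harutyunyan, Le, Newman, and Thomass\'e \cite{harutyunyan18}, who also
treat vertex weights, and Lemma 4.2(b) of Spiro \cite{spiro24}.
Regular tournaments show that the fraction is optimal. They are the
basis case of Proposition \ref{prop:exponential}. By Proposition
\ref{prop:range}, Propositions \ref{prop:exponential} and
\ref{prop:positive} give upper and lower bounds for the same problem
in directed hypergraphs whose tails have at most $k$ vertices. In the
terms of argumentation theory, they bound the largest range
\cite{verheij96} of a conflict-free set in a framework with collective
attacks \cite{nielsen06} in which no attack contains its target. I
know of no earlier bounds of this kind for $k\ge2$. The work on
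domination in oriented hypergraphs \cite{caro19} concerns the size of
dominating sets and does not require independence.

In logic programming, a propositional program without a cycle through
an odd number of negations has a stable model \cite{fages94}.
Semi-stable \cite{sakama95} and semi-equilibrium models
\cite{amendola16} deal with the remaining programs by minimizing a gap
between believed and true atoms, which corresponds to $T\setminus H$.
The question studied here is how large this gap must be in the worst
case for the minimal models of \cite{bry02}.

Several ingredients of the proofs are borrowed. The choice of the head
in ${\cal Q}_{n,r}$ is the rule for hiding a card described by Kleber
\cite{kleber02}. Treating a set with many completions as if it were
already complete is reminiscent of the closure operation of Razborov
\cite{razborov85}. The clean sets in the proof of Proposition
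\ref{prop:positive} form a random simplicial complex like those of
Costa and Farber \cite{costa16}. The proof of Proposition
\ref{prop:cube} is a leave-one-out count in the manner of G\"artner
and Welzl \cite{gaertner01}.

\section*{Appendix: Proofs}

\ProofOf{prop:range}%
Let $H\subseteq T$ and $F=\HB\setminus T$. By definition, $(H,T)$ is a
model iff $H$ is a model of the positive clauses that define $D(F)$.
\begin{enumerate}
\item If $(H,T)$ is a model, then $D(F)\subseteq H\subseteq T$. Hence
  $F$ is conflict-free and $(D(F),T)$ is a model. Minimality gives
  $H=D(F)$.
\item If $F$ is conflict-free, then $(D(F),\HB\setminus F)$ is a
  model. The componentwise intersection of a non-empty chain of models
  is a model. Indeed, a ground clause has finitely many atoms, so if
  the intersection falsified it, some member of the chain would too.
  By Zorn's lemma, there is a minimal model $(H',T')$ with
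  $T'\subseteq\HB\setminus F$. Then $F'=\HB\setminus T'$ contains $F$,
  and this model is complete on $F'\cup D(F')\supseteq F\cup D(F)$.
  \Done
\end{enumerate}

\ProofOf{prop:exponential}%
The following claim is proved by induction on $j\ge0$.
\begin{quote}
For every $\varepsilon>0$, there is a negative propositional program
with $n\ge1$ atoms, between $1$ and $2j+1$ literals per body, and no
head negated in its own body, such that every conflict-free set $F$
satisfies $|F|\le\varepsilon n$ and
$|D(F)|\le(2^{-j-1}+\varepsilon)n$.
\end{quote}
The proposition follows from the claim for $j=\lceil k/2\rceil-1$ and
$\varepsilon/2$, by Proposition \ref{prop:range} (1).

Assume $\varepsilon<1$ and fix an odd number $N\ge2/\varepsilon$. For
$i,i'\in\mathbb{Z}_N$, say that $i$ \emph{beats} $i'$ if
$i'-i\in\{1,\ldots,(N-1)/2\}$. Of two distinct elements, exactly one
beats the other.

\Step{Basis case:}
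Take the atoms $\mathbb{Z}_N$ and the clauses $i'\If\neg i$ for $i$
beating $i'$. A conflict-free set $F$ has at most one element, so
$|F|\le\varepsilon N$ and $|D(F)|\le(N-1)/2$.

\Step{Induction case:}
Let $\delta=\varepsilon/(2N+1)$, and let $\cal Q$ be a program given
by the claim for $j$ and $\delta$. Let $U$ be its set of atoms,
$u=|U|$, and $D_{\cal Q}$ its map $D$. Singletons are conflict-free
for $\cal Q$, so $u\ge1/\delta\ge N$. Partition $U$ into at most $u/N$
\emph{groups} of at most $2N$ atoms each.

The new program has the $n=Nu$ atoms $\mathbb{Z}_N\times U$. The set
$\{i\}\times U$ is \emph{block} $i$. A \emph{signal} of block $i$ is a
set $\{(i,v),(i,v')\}$, where $v$ and $v'$ are distinct atoms of the
same group. For each $i$ beating $i'$ and each signal $S$ of block
$i$, the program has the clauses
\begin{enumerate}
\item[(a)] $(i',v)\If\neg S,\ \neg(i',v')$, for distinct $v,v'$ of the
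  same group;
\item[(b)] $(i',v)\If\neg S,\ \neg(\{i'\}\times X)$, for each clause
  $v\If\neg X$ of $\cal Q$.
\end{enumerate}
The bodies have between $1$ and $2j+3$ literals, and no head is
negated in its own body.

Let $F$ be conflict-free and $F_i=\{v\mid(i,v)\in F\}$. Say that a
block is \emph{on} if $F$ contains one of its signals. If $i$ beats
$i'$ and both blocks were on, a clause (a) would derive an atom of
$F$. So at most one block is on. In every other block, $F$ has at most
one atom per group. Therefore
\[ |F|\le u+N\cdot u/N=2n/N\le\varepsilon n. \]

If no block is on, then $D(F)=\emptyset$. Otherwise, let block $i$ be
on. Then $D(F)$ lies in the $(N-1)/2$ blocks $i'$ beaten by $i$. In
such a block, the clauses (b) derive exactly
$\{i'\}\times D_{\cal Q}(F_{i'})$. Hence $F_{i'}$ is conflict-free for
$\cal Q$. By the induction hypothesis, $|F_{i'}|\le\delta u$, and the
clauses (b) derive at most $(2^{-j-1}+\delta)u$ atoms of the block.
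The clauses (a) derive only atoms whose group meets $F_{i'}$, thus at
most $2N\delta u$ atoms of the block. Altogether,
\[ |D(F)|\le\frac N2\,\bigl(2^{-j-1}+(2N+1)\delta\bigr)\,u
   \le(2^{-j-2}+\varepsilon)\,n. \]
This is the claim for $j+1$. \Done

\ProofOf{prop:positive}%
By Proposition \ref{prop:range} (2), it suffices to construct a random
conflict-free set $F\subseteq V$ with $\Prob(a\in F\cup D(F))\ge c_k$
for each $a\in V$. Put
\[ \theta=\frac1{k\,2^k},\qquad M=\Bigl(\frac{k+1}{\theta}\Bigr)^k,
   \qquad\mbox{so that } c_k=\frac1{4M}. \]

A \emph{pair} is a couple $(X,a)$ with $a\in V$,
$X\subseteq V\setminus\{a\}$, and $|X|\le k$. It \emph{lies in} a set
$Z$ if $X\cup\{a\}\subseteq Z$. It is a \emph{rule} if $X$ is a
support of $a$. By the hypotheses on $V$, a subset of $V$ is
conflict-free iff no rule lies in it.

\Step{Step 1: A fixed point.}
Let $s$ assign a number in $[0,1]$ to every pair. For
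$X\subseteq Y\subseteq V$, let $w(Y\mid X)$ be the product of $s$ over
the pairs that lie in $Y$ but not in $X$, and let
$w(Y)=w(Y\mid\emptyset)$. Thus $w(\emptyset)=1$ and
$w(Y)=w(X)\,w(Y\mid X)$. For pairs $(X,a)$ and $(Y,a)$ with
$X\subsetneq Y$, define
\[ e_a(X,Y)=w(Y\mid X)\,\bigl(1-s(Y,a)\bigr)
   \prod_{Z\subsetneq Y,\ Z\not\subseteq X}s(Z,a). \]
Let $L(X,a)$ be the sum of $e_a(X,Y)$ over all such $Y$.

Consider the map that replaces $s(X,a)$ by $0$ if $(X,a)$ is a rule,
and otherwise by the point of $[0,1]$ nearest to
$s(X,a)+\theta-L(X,a)$. It is a continuous map from a
finite-dimensional cube to itself, so it has a fixed point by
Brouwer's theorem. From now on, $s$ is such a fixed point. It vanishes
on the rules and satisfies:
\begin{enumerate}
\item[(E1)] If $s(X,a)>0$, then $L(X,a)\le\theta$.
\item[(E2)] If $s(X,a)<1$ and $(X,a)$ is not a rule, then
  $L(X,a)\ge\theta$.
\end{enumerate}

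\Step{Step 2: The random set.}
Mark each pair $(X,a)$ independently with probability $1-s(X,a)$. In
particular, all rules are marked. A subset of $V$ is \emph{clean} if
no marked pair lies in it. A set $Z$ is clean with probability $w(Z)$,
and subsets of clean sets are clean. Let
\[ F=\{a\in V\mid\mbox{there is no marked pair $(X,a)$ with $X$ clean}\}. \]
The set $F$ is clean. Otherwise, choose a marked pair $(X,a)$ lying in
$F$ with $|X|$ least. Then $X$ is clean, which contradicts $a\in F$.
Since the rules are marked, $F$ is conflict-free.

\Step{Step 3: Small clean sets survive.}
Let $S\subseteq V$, $|S|\le k$, and $w(S)>0$. Then
\begin{equation}\label{eq:survive}
\Prob(S\subseteq F)\ge w(S)/2.
\end{equation}
To see this, condition on $S$ being clean. This event depends only on
the pairs lying in $S$. If $a\in S\setminus F$, choose an
inclusion-minimal clean set $Y$ such that $(Y,a)$ is marked. Since $S$
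is clean, $Y\not\subseteq S$. Let $X=Y\cap S$, so that $X\subsetneq Y$
and $X\subseteq S\setminus\{a\}$. The following then hold:
\begin{itemize}
\item all pairs lying in $Y$ but not in $X$ are unmarked;
\item $(Y,a)$ is marked;
\item $(Z,a)$ is unmarked for all $Z\subsetneq Y$ with
  $Z\not\subseteq X$, by the minimality of $Y$.
\end{itemize}
The pairs listed are distinct, and none of them lies in $S$. For given
$a$ and $Y$, these conditions therefore have conditional probability
$e_a(X,Y)$. Every pair $(X,a)$ with $a\in S$ and
$X\subseteq S\setminus\{a\}$ lies in $S$, so $s(X,a)>0$. By (E1),
\[ \Prob(S\not\subseteq F\mid S\mbox{ clean})
   \le\sum_{a\in S}\ \sum_{X\subseteq S\setminus\{a\}}L(X,a)
   \le k\,2^{k-1}\theta=\frac12 . \]
This proves (\ref{eq:survive}).

\Step{Step 4: A random support.}
Fix $a\in V$. If $s(\emptyset,a)=1$, then $w(\{a\})=1$, and
(\ref{eq:survive}) gives $\Prob(a\in F)\ge1/2\ge c_k$. So assume
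$s(\emptyset,a)<1$.

Define a random walk on the sets $X$ such that $(X,a)$ is a pair with
$s(X,a)<1$. It starts at $\emptyset$. At $X$, it stops if $(X,a)$ is a
rule. Otherwise $L(X,a)\ge\theta$ by (E2), and the walk moves to
$Y\supsetneq X$ with probability $e_a(X,Y)/L(X,a)$. If $e_a(X,Y)>0$,
then $s(Y,a)<1$ and $w(Y\mid X)>0$. The walk is thus well defined, and
it stops after at most $k$ moves at a support $S'$ of $a$ with
$w(S')>0$. Let $\pi$ be the distribution of $S'$.

Let $S\subseteq V$, $|S|\le k$, and $w(S)>0$. All subsets of $S$ then
have $w>0$. The aim of this step is the inequality
\begin{equation}\label{eq:overlap}
\sum_{S'}\frac{\pi(S')}{w(S\cap S')}\le M .
\end{equation}

Let $X$ be a state at which the walk does not stop. For
$U\subseteq S\setminus X$, let $p_U$ be the probability that the next
state $Y$ satisfies $Y\cap(S\setminus X)=U$. Then
\begin{equation}\label{eq:move}
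p_U\le\theta^{-1}\,w\bigl((S\cap X)\cup U\mid S\cap X\bigr).
\end{equation}
This is clear if $U=\emptyset$. Otherwise, let $X^*=X\cup U$. If
$(X^*,a)$ is not a pair, then $p_U=0$. If it is, the definition of
$e_a$ gives
\begin{align*}
e_a(X,X^*)&\le w(X^*\mid X)\,\bigl(1-s(X^*,a)\bigr),\\
e_a(X,Y)&\le w(X^*\mid X)\,s(X^*,a)\,e_a(X^*,Y)
  \qquad\mbox{for }Y\supsetneq X^*.
\end{align*}
By (E1), $s(X^*,a)\,L(X^*,a)\le s(X^*,a)$. Summing yields
$\sum_{Y\supseteq X^*}e_a(X,Y)\le w(X^*\mid X)$, and so
$p_U\le w(X^*\mid X)/\theta$. Finally, a pair that lies in
$(S\cap X)\cup U$ but not in $S\cap X$ involves an atom of $U$. It
therefore lies in $X^*$ but not in $X$. Since all factors are at most
$1$, (\ref{eq:move}) follows.

For a state $X$, let $g(X)$ be the expectation of
$w(S\cap X)/w(S\cap S')$ for the walk started at $X$. Then
\[ g(X)\le\theta^{-d}\,(d+1)^{|S\setminus X|},
   \qquad\mbox{where } d=k-|X|. \]
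The proof is by induction on $d$. If the walk stops at $X$, then
$g(X)=1$. Otherwise $d\ge1$. A next state $Y$ with
$Y\cap(S\setminus X)=U$ has $S\cap Y=(S\cap X)\cup U$, and
$g(Y)\le\theta^{-(d-1)}d^{\,|S\setminus X|-|U|}$ by the induction
hypothesis. By (\ref{eq:move}),
\begin{align*}
g(X)&\le\sum_{U\subseteq S\setminus X}
  \frac{p_U\;\theta^{-(d-1)}\,d^{\,|S\setminus X|-|U|}}
       {w\bigl((S\cap X)\cup U\mid S\cap X\bigr)}\\
&\le\theta^{-d}\sum_{U\subseteq S\setminus X}d^{\,|S\setminus X|-|U|}
  =\theta^{-d}\,(d+1)^{|S\setminus X|}.
\end{align*}
For $X=\emptyset$, this gives (\ref{eq:overlap}).

\Step{Step 5: The second moment.}
With $S$ ranging over the sets with $\pi(S)>0$, let
\[ W=\sum_{S\subseteq F}\frac{\pi(S)}{w(S)} . \]
By (\ref{eq:survive}), $\Exp\,W\ge1/2$. If $S$ and $S'$ are both
contained in $F$, then both are clean. The pairs lying in both sets
are those lying in $S\cap S'$, so the probability that both are clean
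is $w(S)\,w(S')/w(S\cap S')$. By (\ref{eq:overlap}),
\[ \Exp\,W^2\le\sum_{S,S'}\frac{\pi(S)\,\pi(S')}{w(S\cap S')}\le M. \]
The Cauchy--Schwarz inequality gives
\[ \Prob(W>0)\ge\frac{(\Exp\,W)^2}{\Exp\,W^2}\ge\frac1{4M}=c_k . \]
If $W>0$, then $F$ contains a support of $a$, so $a\in D(F)$. The
statement on weights follows by taking expectations. \Done

\ProofOf{prop:cube}%
Let $m$ be the maximum of $|V\cap(F\cup D(F))|$ over the conflict-free
sets $F\subseteq V$. By Proposition \ref{prop:range} (2), it suffices
to show $2n\le(m+2)^3$. This is clear if $n\le m$, so assume $n>m$.
Every set of $m+1$ atoms of $V$ is conflicting.

Let $(x_1,\ldots,x_{m+1})$ be a sequence of distinct atoms of $V$, and
let $G_0$ be the set of its entries. For $i=1,\ldots,m+1$, define
\[ G_i=\left\{\begin{array}{l@{\quad}l}
   G_{i-1}\setminus\{x_i\} & \mbox{if this set is conflicting,}\\
   G_{i-1} & \mbox{otherwise.}\end{array}\right. \]
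The last set $G_{m+1}$ is conflicting, so it contains an atom
$y=x_j$ together with a support of $y$. Since $y$ is irreflexive,
$y\in D(G_{m+1}\setminus\{y\})$. Since $y$ was not removed,
$G_{j-1}\setminus\{y\}$ is conflict-free. Let $t$ be the least index
such that $G_t\setminus\{y\}$ is conflict-free, and let
$F=G_t\setminus\{y\}$. Then $0\le t<j$ and $y\in D(F)$.

The set $F$ is determined by $j$, $t$, and the entries $x_i$ with
$i\neq j$. Indeed, let $G'_0=G_0\setminus\{y\}$, and obtain
$G'_1,\ldots,G'_{j-1}$ from $G'_0$ by the same recursion. These sets
do not depend on $y$. If $t=0$, then $F=G'_0$. Assume $t\ge1$. Then
$G'_i=G_i\setminus\{y\}$ for all $i<t$, by induction on $i$:
\begin{itemize}
\item If $x_i$ is removed from $G_{i-1}$, then
  $G'_{i-1}\setminus\{x_i\}=G_i\setminus\{y\}$. This set is
  conflicting because $i<t$, so $x_i$ is also removed from $G'_{i-1}$.
\item If $x_i$ is not removed, then $G_{i-1}\setminus\{x_i\}$ is
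  conflict-free. So is its subset $G'_{i-1}\setminus\{x_i\}$, and
  $x_i$ is not removed from $G'_{i-1}$.
\end{itemize}
By the minimality of $t$, $G_t\neq G_{t-1}$. Hence
$F=G'_{t-1}\setminus\{x_t\}$.

Every sequence is thus described by a couple $(j,t)$, the $m$ other
entries, and an atom of $V\cap D(F)$ for a conflict-free set
$F\subseteq V$ determined by these data. There are $(m+1)(m+2)/2$
couples and at most $m$ choices for the last atom. Therefore
\[ n(n-1)\cdots(n-m)\le\frac{(m+1)(m+2)}2\cdot m\cdot
   n(n-1)\cdots(n-m+1). \]
It follows that $2n\le2m+m(m+1)(m+2)\le(m+2)^3$. \Done

\ProofOf{prop:examples}%
By Proposition \ref{prop:range} (1), it suffices in both cases to
bound $|F\cup D(F)|$ for conflict-free sets $F$.

\Step{Assertion 1:}
The program is negative, its bodies have $r-1$ literals, and no head
is negated in its own body. It is thus irreflexive and of width at
most $r-1$. Every set of $r$ atoms is conflicting, so $|F|\le r-1$. If
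$|F|<r-1$, then $D(F)=\emptyset$.

Let $|F|=r-1$. For $y\notin F$, let $t(y)$ be the number of atoms of
$F$ smaller than $y$. Then $y\in D(F)$ iff
\[ y-t(y)\equiv-\sum_{x\in F}x\pmod r . \]
The number $y-t(y)$ is the rank of $y$ among the $n-r+1$ atoms outside
$F$. Hence $|D(F)|\le\lceil(n-r+1)/r\rceil$. If $n\le r^2$, this is at
most $r$.

\Step{Assertion 2:}
Let $N=r^2$. The program has the $r^5$ main atoms $(i,v)$, where
$1\le i\le N$ and $1\le v\le r^3$. It also has the $2r^4$ auxiliary
atoms $\ell(i,t,\sigma)$ and $h(i,t,\sigma)$, where $1\le i\le N$,
$0\le t<r$, and $\sigma\in\mathbb{Z}_r$. Its clauses are the facts
$\ell(1,0,0)$ and $h(N,0,0)$ and, whenever all indices are in range,
\begin{align*}
\ell(i+1,t,\sigma)&\If\ell(i,t,\sigma),\\
\ell(i+1,t+1,\sigma+i)&\If\ell(i,t,\sigma),\ \neg(i,v),\\
h(i-1,t,\sigma)&\If h(i,t,\sigma),\\
h(i-1,t+1,\sigma+i)&\If h(i,t,\sigma),\ \neg(i,v),\\
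(i,v)&\If\ell(i,t,\sigma),\ h(i,r-1-t,\tau)
  \qquad\mbox{if }\sigma+\tau+i\equiv t\pmod r .
\end{align*}

For any set $F$ of atoms, let $I$ be the set of the $i$ such that
$(i,v)\in F$ for some $v$. By induction on $i$,
$\ell(i,t,\sigma)\in D(F)$ iff some $t$ distinct elements of $I$
smaller than $i$ have sum $\sigma$ modulo $r$. The same holds for $h$
and the elements larger than $i$. Consequently, $(i,v)\in D(F)$ iff
$i\in D_{\cal Q}(I)$, where $D_{\cal Q}$ is the map $D$ of
${\cal Q}_{N,r}$.

This condition does not depend on whether $i\in I$, so the main atoms
are irreflexive. The auxiliary atoms are never negated. They belong to
no support and are irreflexive too.

If $F$ is conflict-free, then $I$ is conflict-free for
${\cal Q}_{N,r}$. By the proof of Assertion 1,
$|I\cup D_{\cal Q}(I)|\le2r-1$. Therefore
\[ |F\cup D(F)|\le(2r-1)\,r^3+2r^4\le4r^4\le4n^{4/5}. \]
This completes the proof. \Done

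\end{document}
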